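# Diffusion, spectrum and localization at every density: the exponential distance matrix on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random Laplacian in which every pair of Poisson points on a line is coupled by the exponential of minus their distance. We show that this fully connected network is equivalent, configuration by configuration, to a comb with explicit resistances. This gives a closed formula for the diffusion constant above the critical density. It also gives the leading low-frequency behavior of the cumulative eigenvalue distribution, amplitude included, at every density. Using transfer matrices, we prove that at every density the spectrum is almost surely pure point, with exponentially decaying eigenmodes. No coupling is truncated. The results are specific to one dimension and to purely exponential couplings.

---

Amir, Oreg and Imry [1] studied random matrices with elements $A_{ij}=e^{-r_{ij}/\xi}$ and vanishing row sums, which describe hopping, glassy relaxation and scalar phonons. Their small parameter is $\epsilon$, the ratio of $\xi$ to the mean spacing of the points. In one dimension they compare the model with a chain of independent springs [2,3], expecting distant neighbors to be unimportant for small $\epsilon$. For $\epsilon\gtrsim1$, where the transition to normal diffusion takes place, the distant couplings cannot be dropped.

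In this Letter we ask whether they can be summed instead: *is there a chain that reproduces the full matrix exactly?*

There is. Its springs are fixed by the gaps and by the diagonal of $A$, and each mass hangs from it by one further spring (Theorem 1). From this chain we obtain the diffusion constant as a single integral, Eq. (4), and the low-frequency spectrum below, at and above the transition, Eq. (5).

To describe the eigenmodes we use $2\times2$ transfer matrices. Because of the sum rule, each of them depends on all the points. We nevertheless prove that their Lyapunov exponent is positive at every nonzero frequency, and that all modes are localized however high the density (Theorem 4). The longer proofs are in the Supplementary Material (SM).

*The model and earlier work.–* Set $\xi=1$. Let $\dots<x_{-1}<x_0=0<x_1<\dots$ have independent exponential gaps of mean $1/\epsilon$, and put

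$$(L\psi)_i=-(A\psi)_i=\sum_j e^{-|x_i-x_j|}(\psi_i-\psi_j).$$

We write $E=\omega^2$ for the eigenvalues of $L$, and $C(E)$ for the limiting fraction of them in $[0,E]$ (SM 1). The central object is the field

$$h(x)=\sum_j e^{-|x-x_j|},\qquad h_i=h(x_i)=1-A_{ii}\ge1 .$$

The nearest-neighbor truncation is well understood [2–4]. For the full model, Caputo and Faggionato [5] proved that the walk generated by $A$ is diffusive exactly when $\epsilon>1$. In a setting that also allows site energies, they gave a variational formula and bounds for the diffusion constant, and remarked that the long jumps prevent an explicit solution. Croydon, Fukushima and Junk [6] found the scaling limit of the walk for $\epsilon<1$. We use their limit theorem for resistances in that range.

Localization in one dimension at every density is asserted in [7], in a discussion based on the truncated chain. The rigorous results on long-range hopping in [8] concern deterministic hopping with an independent site potential. Here the positions are the only randomness, and we know of no earlier proof.

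*Reduction to a chain.–* Define

$$r_i=2\int_{x_i}^{x_{i+1}}\frac{dx}{h(x)^2}=\frac{2\sinh(x_{i+1}-x_i)}{h_ih_{i+1}}. \tag{1}$$

The two expressions agree because $h''=h$ inside the gap, so that $[\sinh(x-x_i)/h]'=h_i/h^2$ there.

**Theorem 1.** *Take any points $x_1<\dots<x_N$ and form $L$ and $h$ from them. Let $T$ be the Laplacian of the nearest-neighbor chain with resistances $r_i$, and let $\Pi$ be the orthogonal projection onto vectors of sum zero. On these vectors,*

$$L^{-1}=T^{-1}+\Pi\,\mathrm{diag}(1/h_i)\,\Pi. \tag{2}$$

*Hence the ordered nonzero eigenvalues $E_k$ of $L$ and $\tilde E_k$ of $T$ satisfy $0\le 1/E_k-1/\tilde E_k\le1$. The effective resistance between points $i<j$ is*

$$R_{ij}=\frac1{h_i}+\frac1{h_j}+2\int_{x_i}^{x_j}\frac{dx}{h(x)^2}. \tag{3}$$

*Proof.* Given $\psi$, let $u(x)=\sum_j\psi_je^{-|x-x_j|}$ and $v=u/h$. We have $u-u''=2\sum_j\psi_j\delta_{x_j}$ and $h-h''=2\sum_j\delta_{x_j}$. Since $(L\psi)_j=h_j\psi_j-u(x_j)$,

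$$(h^2v')'=hu''-uh''=-2\sum_j(L\psi)_j\,\delta_{x_j}.$$

Thus $h^2v'/2$ is constant in each gap, where by (1) it equals $(v_{i+1}-v_i)/r_i$. It vanishes outside $[x_1,x_N]$, where $u$ is proportional to $h$. Its jumps therefore give $Tv=L\psi$. Also $\psi_i=v_i+(L\psi)_i/h_i$, and (2) follows. The eigenvalue bound is the min-max principle. Equation (3) is the quadratic form of (2) at $\delta_i-\delta_j$. ∎

The network is thus a comb, with backbone resistances $r_i$ and teeth $1/h_i$. By monotone convergence, (3) also holds in the infinite system.

That the kernel $e^{-|x_i-x_j|}$ has a tridiagonal inverse is classical [9], and spanning-tree sums with such product weights are known to factorize [10]. The additional point here is that the sum rule supplies an explicit positive solution $h$ by which to divide.

*Diffusion constant and eigenvalue distribution.–* Let $\mathrm{Ein}(s)=\int_0^s(1-e^{-t})\,dt/t$, and let $\gamma_0$ be Euler's constant.

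**Theorem 2.** *Let $\epsilon>1$, and let $X_t$ be the position of the walk generated by $A$. For almost every configuration, $X_{n^2t}/n$ converges in law to a Brownian motion of variance $2Dt$, where*

$$\frac1D=2\epsilon\int_0^\infty s\,e^{-2\epsilon\,\mathrm{Ein}(s)}\,ds. \tag{4}$$

The convergence is known [5], and the new content is the value (4). The proof is in SM 2.

**Theorem 3.** *As $E\downarrow0$ at fixed $\epsilon$,*

$$C(E)\sim\begin{cases}\dfrac{(\nu^2\kappa)^\nu}{\Gamma(\nu)\Gamma(1+\nu)}\;E^{\epsilon/(1+\epsilon)},&\epsilon<1,\\[3mm] \dfrac{e^{-\gamma_0}}{\pi}\sqrt{\dfrac E2\log\dfrac1E},&\epsilon=1,\\[3mm] \dfrac1{\pi\epsilon}\sqrt{E/D},&\epsilon>1.\end{cases} \tag{5}$$

*In the first line $\nu=1/(1+\epsilon)$ and $\kappa=c_\epsilon\Gamma(1-\epsilon)$, with $c_\epsilon=e^{-2\gamma_0\epsilon}/\Gamma(1+\epsilon)^2$.*

Here $\sim$ means that the ratio tends to one. The exponents are those of the chain with independent springs [2], but the amplitudes differ. The proof is in SM 3.

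*Transfer matrix approach.–* For a polynomially bounded sequence $\psi$, put

$$P_i=\sum_{j<i}e^{x_j-x_i}\psi_j,\qquad Q_i=\sum_{j\ge i}e^{x_i-x_j}\psi_j .$$

The equation $L\psi=E\psi$ reads $(h_i-E)\psi_i=P_i+Q_i$. With $q_i=e^{-(x_{i+1}-x_i)}$ and $g_i=1/(h_i-E)$, it gives

$$\binom{P_{i+1}}{Q_{i+1}}=M_i\binom{P_i}{Q_i},\qquad M_i=\begin{pmatrix}q_i&0\\0&1/q_i\end{pmatrix}\begin{pmatrix}1+g_i&g_i\\-g_i&1-g_i\end{pmatrix}, \tag{6}$$

whenever $E\ne h_i$. These matrices have determinant one. For each fixed $E$, the limit $\gamma(E)=\lim n^{-1}\log\|M_n\cdots M_1\|$ exists almost surely and is not random.

**Theorem 4.** *Let $\epsilon>0$ be arbitrary. Then $\gamma(0)=0$, and $\gamma(E)>0$ for every real $E\neq0$. Almost surely $L$ has an orthonormal basis of eigenvectors in $\ell^2(\mathbb Z)$, all its eigenvalues are simple, and every eigenvector $\psi$ with eigenvalue $E$ satisfies*

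$$\lim_{|i|\to\infty}\frac1{|i|}\log\big(|\psi_i|+|\psi_{i+1}|\big)=-\gamma(E)<0. \tag{7}$$

Positivity is proved in SM 4 and the spectral statement in SM 5. The decay rate is tied to the spectrum by a Thouless formula, in which the diagonal of the matrix also appears (SM 6).

**Theorem 5.** *For every $\epsilon>0$ and every $E$,*

$$\gamma(E)=\frac1\epsilon+\int\log|E-E'|\,dC(E')-\mathbb E\log|E-h_0|. \tag{8}$$

*With $\alpha=\min\{\epsilon/(1+\epsilon),1/2\}$,*

$$\lim_{E\downarrow0}\ \frac{\int_0^E\gamma(E')\,dE'}{\int_0^EC(E')\,dE'}=\pi\cot\pi\alpha. \tag{9}$$

*Physical implications.–* Expanding (4) gives

$$D\sim e^{2\gamma_0}(\epsilon-1)\quad(\epsilon\downarrow1),\qquad D=2\epsilon-\tfrac32+O(1/\epsilon)\quad(\epsilon\to\infty).$$

The truncated chain has $D=(\epsilon-1)/\epsilon^3$ in our units [2,4]. Already at the threshold it is too small by the factor $e^{2\gamma_0}\approx3.17$.

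For $\epsilon<1$, the argument of SM 3 applied to the truncated chain gives (5) with $c_\epsilon$ replaced by $1$. The distant springs therefore multiply the amplitude by $c_\epsilon^\nu=1-\pi^2\epsilon^2/6+O(\epsilon^3)$. This confirms the low-density expectation of [1] and quantifies its error.

The mean return probability is $\int e^{-Et}dC(E)\sim\Gamma(1+\alpha)C(1/t)$. The law $t^{-\epsilon/(1+\epsilon)}$ of [1] thus holds for all $\epsilon<1$, with an explicit prefactor. At $\epsilon=1$ the decay is proportional to $\sqrt{(\log t)/t}$.

The renormalization group of [1] assigns the modes a size proportional to $1/C$. In the averaged sense of (9), the decay length follows this scaling exactly when $\epsilon<1$. For $\epsilon\ge1$ it is much longer. We do not prove a pointwise version of (9).

*Summary.–* On a line, the exponential distance matrix can be treated without a low-density approximation. Resistances obey a series law, the diffusion constant and the low-frequency spectrum are explicit, and the modes remain localized on both sides of the transition to diffusion. The precise small-$E$ behavior of $\gamma$ for $\epsilon\ge1$ is left open.

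## Supplementary Material

### 1. Basic properties of the infinite system

Put $a_i=\sum_{j<i}e^{x_j-x_i}$ and $b_i=\sum_{j>i}e^{x_i-x_j}$. Then

$$h_i=1+a_i+b_i,\qquad a_{i+1}=q_i(1+a_i),\qquad b_i=q_i(1+b_{i+1}).$$

The $q_i$ are independent, with density $\epsilon t^{\epsilon-1}$ on $(0,1)$. The variables $a_i$ and $b_i$ are independent. By Campbell's formula each has Laplace transform $e^{-\epsilon\mathrm{Ein}(s)}$, which is the generalized Dickman law.

The recursion shows that this law has a positive density on $(0,\infty)$, and that it gives an interval $I$ mass $O(|I|^{\min(1,\epsilon)})$. Hence $\log a_i$, $\log|h_i-E|$ and $\log\|M_i\|$ are integrable for every complex $E$. We often use the fact that a stationary sequence with integrable logarithm is $e^{o(|i|)}$ almost surely.

The total coupling across the gap to the left of $x_i$ is

$$w_i=a_i(1+b_i)=(1+a_{i-1})b_{i-1}=q_{i-1}(1+a_{i-1})(1+b_i). \tag{10}$$

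It has finite mean, so $w_N=o(N)$ almost surely.

The operator $L\ge0$ is essentially self-adjoint on finitely supported sequences. Indeed, a nonzero real $\ell^2$ solution of $(L+1)\psi=0$ would attain a positive maximum or a negative minimum, which the equation forbids. In particular, every $\ell^2$ solution of $L\psi=E\psi$ lies in the domain of $L$. The same holds for the Laplacian of any subset of the points.

Define $C(E)=\mathbb E\,[1_{[0,E]}(L)]_{00}$. Let $L_N$ be the Laplacian of $x_1,\dots,x_N$ alone, and let $\hat L_N$ be the corresponding block of $L$. Cutting these points from the rest changes $L$ by at most $2(w_1+w_{N+1})=o(N)$ in trace norm. Also, $\hat L_N-L_N$ is nonnegative and diagonal, with trace $o(N)$. By the resolvent identity and the ergodic theorem, the eigenvalue distributions of both matrices converge weakly to $dC$, almost surely. Their first moments stay bounded.

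### 2. Calculation of the diffusion constant

Let $\varphi(x)=2\int_0^xh^{-2}$. In the $i$th gap $1/h\le1/q_i$, so by the Borel–Cantelli lemma $h$, $1/h$ and $\varphi$ grow at most polynomially. For $f=\varphi$ or $f=\varphi^2$,

$$hf-(hf)''=2\sum_jf(x_j)\delta_{x_j}-\frac{(h^2f')'}{h}.$$

Convolving with $\frac12e^{-|x|}$ gives

$$(Af)_i=\frac12\int e^{-|x_i-y|}\,\frac{(h^2f')'(y)}{h(y)}\,dy .$$

Since $h^2\varphi'=2$, we find $A\varphi=0$ and

$$V_i:=\sum_je^{-|x_i-x_j|}\big(\varphi(x_j)-\varphi(x_i)\big)^2=(A\varphi^2)_i=4\int \frac{e^{-|x_i-y|}}{h(y)^{3}}\,dy .$$

Let $\mathbb E_{\rm st}$ refer to the stationary Poisson process, with no point placed at the origin. Then $\mathbb E_{\rm st}e^{-sh(0)}=e^{-2\epsilon\mathrm{Ein}(s)}$, so

$$J:=\mathbb E_{\rm st}\,h(0)^{-2}=\int_0^\infty s\,e^{-2\epsilon\mathrm{Ein}(s)}ds .$$

Because $\mathrm{Ein}(s)=\log s+\gamma_0+o(1)$ at infinity, $J$ is finite exactly when $\epsilon>1$. In that case $\varphi(x)/x\to2J$ as $|x|\to\infty$, by the ergodic theorem. Summing $e^{-|x_i-y|}$ over $i$ gives $h(y)$, so Campbell's formula yields $\epsilon\,\mathbb EV_0=4J$.

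The walk does not explode, and the configuration seen from it is stationary and ergodic [5]. Thus $\varphi(X_t)$ is a square-integrable martingale whose predictable variation is asymptotic to $4Jt/\epsilon$. The Lindeberg condition follows from the ergodic theorem applied to the large-jump part of $V_0$. The martingale functional central limit theorem therefore applies in almost every configuration. Since $\varphi(x)=2Jx+o(|x|)$, the limiting variance of $X_t$ per unit time is

$$2D=\frac{4J/\epsilon}{(2J)^2}=\frac1{\epsilon J}.$$

This is (4). ∎

### 3. The eigenvalue distribution at low frequency

Put $\beta=\min(\epsilon,1)$ and $\nu=1/(1+\beta)$, so that $\alpha=1-\nu$. Let $d_n$ equal $n^{1/\epsilon}$, $n\log n$ or $n$ according as $\epsilon<1$, $\epsilon=1$ or $\epsilon>1$.

**Step 1: sums of resistances.** We claim that, in finite-dimensional distributions,

$$\frac1{d_n}\sum_{1\le i\le nt}r_i\Rightarrow S_t,\qquad \mathbb Ee^{-sS_t}=e^{-t\kappa s^\beta}, \tag{11}$$

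where $S$ is a subordinator. In the three cases $\kappa$ equals $c_\epsilon\Gamma(1-\epsilon)$, $e^{-2\gamma_0}$ and $1/(\epsilon^2D)$ respectively.

For $\epsilon>1$ this follows from $\varphi(x_n)/n\to2J/\epsilon$.

For the other cases let $\chi_i=1/[(1+a_i)(1+b_{i+1})]\le1$, which is independent of $q_i$. The derivative of $s^\epsilon e^{-\epsilon\mathrm{Ein}(s)}$ is $\epsilon s^{\epsilon-1}e^{-s-\epsilon\mathrm{Ein}(s)}$. Hence

$$\mathbb E(1+b_0)^{-\epsilon}=\frac1{\Gamma(\epsilon)}\int_0^\infty s^{\epsilon-1}e^{-s-\epsilon\mathrm{Ein}(s)}ds=\frac{e^{-\gamma_0\epsilon}}{\Gamma(1+\epsilon)},$$

and $\mathbb E\chi_0^\epsilon=c_\epsilon$.

For $\epsilon<1$, Theorem 2.2 of [6], taken without bias or site energies, states that $n^{-1/\epsilon}R_{0,\lfloor nt\rfloor}$ converges to the subordinator with Lévy measure $\mathbb E[\chi_0^\epsilon]\,\epsilon x^{-1-\epsilon}dx$. By (3), this is (11).

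For $\epsilon=1$, write $y=1+a_i$ and $z=1+b_{i+1}$. Then (1) becomes

$$r_i=\frac{\chi_i}{q_i}\,\frac{1-q_i^2}{1+q_i^2+q_i(y/z+z/y)},\qquad\text{so}\qquad 0\le\frac{\chi_i}{q_i}-r_i\le4. \tag{12}$$

With probability tending to one, no $1/q_i$ with $i\le n$ exceeds $n\sqrt{\log n}$. Truncated at that level, $1/q_i$ has mean $\sim\log n$ and second moment at most $n\sqrt{\log n}$.

Replace $\chi_i$ by $\chi_i^{(l)}$, computed from the $l$ neighboring gaps on each side. The truncated sum then has a finite range of dependence, so its variance is $O_l(n^2\sqrt{\log n})=o(d_n^2)$. The replacement costs $(1+o(1))\,d_n\,\mathbb E|\chi_0-\chi_0^{(l)}|$ in mean. Letting $n\to\infty$ and then $l\to\infty$ proves (11) with $\kappa=\mathbb E\chi_0=e^{-2\gamma_0}$.

**Step 2: comparison with a stationary chain.** Let $k_m(E)$ count the eigenvalues in $(0,E]$ of the $m$-site chain with the infinite-system resistances $r_1,\dots,r_{m-1}$. Joining two chains is a positive rank-one perturbation that removes one zero mode. It therefore raises the sum of their counts by $0$ or $1$. By the ergodic theorem, $k_m(E)/m$ has an almost sure limit $\tilde C(E)$, and

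$$\mathbb Ek_m(E)\le m\tilde C(E)\le\mathbb Ek_m(E)+1. \tag{13}$$

The chain that Theorem 1 attaches to $L_N$ uses the field of $N$ points only. This field is smaller than $h$, and the differences at the $N$ sites sum to $o(N)$. For any $\delta>0$, the resistances of that chain are therefore at least $r_i$, and at most $(1+\delta)r_i$ with $o(N)$ exceptions. The exceptions form a perturbation of rank $o(N)$. The eigenvalue bound of Theorem 1 now gives

$$\tilde C(E)\le C(E)\le\tilde C\big((1+2\delta)E\big)\quad\text{for small }E. \tag{14}$$

**Step 3: the scaling limit.** Fix an integer $t\ge1$, and take $m=nt$ and $E=x/(nd_n)$. On vectors of sum zero, the inverse of the chain Laplacian is $\sum_ir_i\,\Pi1_{[1,i]}\otimes\Pi1_{[1,i]}$. Identify vectors with step functions in $L^2(0,t)$. By (11), this inverse divided by $nd_n$ converges in law, in operator norm, to

$$G_t=\int_0^te_y\otimes e_y\,dS_y,\qquad e_y=1_{(0,y]}-y/t .$$

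Here we used that the integrand is norm-continuous in $y$. For $x$ outside a countable set, $k_m(E)$ therefore converges in law to the number of eigenvalues of $G_t$ that are at least $1/x$.

The means converge as well. To see this, cut the chain into $l$ pieces of at most $2m/l$ sites. A sum of positive rank-one operators $O_i$ has at most $\sum_i\min(1,\mathrm{tr}\,O_i)$ eigenvalues $\ge1$. So

$$k_m(E)\le l+\sum_{i<m}\min(1,2mEr_i/l).$$

The identity (12) holds for every $\epsilon$ and gives $r_i\le1/q_i$. Integrating over $q_i$, we get $\limsup_n\mathbb E(k_m(E)-l)_+=O(l^{-\beta})$, which is the required uniform integrability.

By scaling, the spectrum of $G_t$ has the law of that of $t^{1/\alpha}G_1$. Let $\mathcal N(x)$ be the mean number of eigenvalues of $G_1$ that are at least $1/x$. By (13), every limit point of $n\tilde C(x/(nd_n))$ lies between $\mathcal N(t^{1/\alpha}x)/t$ and that number plus $1/t$. Now $t$ is arbitrary and $\mathcal N$ is monotone. Hence there is a constant $B$ such that

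$$n\,\tilde C\Big(\frac x{nd_n}\Big)\to Bx^\alpha,\qquad \mathcal N(x)\le Bx^\alpha,\qquad \lim_{x\to\infty}x^{-\alpha}\mathcal N(x)=B. \tag{15}$$

**Step 4: the amplitude.** We use the Riccati method of Frisch and Lloyd [11]. The corresponding calculation for independent springs is in [2]. By (15) and dominated convergence,

$$\frac1t\,\mathbb E\log\det(1+G_t)=\int_0^\infty\frac{\mathcal N(t^{1/\alpha}x)}{t\,x(1+x)}\,dx\longrightarrow\frac{\pi B}{\sin\pi\alpha}. \tag{16}$$

For $y_1<\dots<y_k$, the Gram determinant of the $e_{y_j}$ is $y_1(y_2-y_1)\cdots(t-y_k)/t$. The Fredholm series then gives $\det(1+G_t)=f(t)/t$, where

$$f(t)=t+\int_0^t(t-y)f(y)\,dS_y .$$

The process $Z=f'/f>0$ solves $dZ=dS-Z^2dt$ and starts from $+\infty$. Solutions of this equation preserve their order, so $Z_t$ decreases stochastically to a limit $Z_\infty$. Since $\log f(t)=\log f(1)+\int_1^tZ$, the limit in (16) equals $\mathbb EZ_\infty$.

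The transform $\phi_t(s)=\mathbb Ee^{-sZ_t}$ obeys $\partial_t\phi_t=s\phi_t''-\kappa s^\beta\phi_t$. The right side converges as $t\to\infty$, and its limit must vanish because $\phi_t$ is bounded. Thus $\phi_\infty''=\kappa s^{\beta-1}\phi_\infty$.

The bounded solution is proportional to $\sqrt s\,K_\nu(2\nu\sqrt\kappa\,s^{1/(2\nu)})$, where $K_\nu$ is the modified Bessel function. Its expansion at zero gives

$$\mathbb EZ_\infty=-\phi_\infty'(0)=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}(\nu^2\kappa)^\nu,\qquad\text{so}\qquad B=\frac{(\nu^2\kappa)^\nu}{\Gamma(\nu)\Gamma(1+\nu)} .$$

For $\beta=1$ this is $\sqrt\kappa/\pi$. Equations (14) and (15), with the monotonicity of $\tilde C$, now give (5). ∎

### 4. Positivity of the Lyapunov exponent

Fix a real $E$. Change variables to $p_i=P_i/a_i$ and $F_i=a_iQ_i-(1+b_i)P_i$. These are the weighted mean displacement to the left of $x_i$ and the total force across the gap to its left. The change has determinant one and log-integrable norm, so it preserves $\gamma$. The step (6) becomes the map $\tilde M(a_i,b_i)$ given by

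$$(p,F)\mapsto\Big(p+\frac{\psi-p}{1+a},\ F-E\psi\Big),\qquad \psi=\frac{hp+F/a}{h-E},\quad h=1+a+b. \tag{17}$$

At $E=0$ these matrices are upper triangular with unit diagonal, so $\gamma(0)=0$.

Now let $E\ne0$, and suppose that $\gamma(E)=0$. We use the following theorem of Ledrappier [12].

> Consider a log-integrable $SL_2(\mathbb R)$ cocycle with zero exponent over an invertible ergodic map $\theta$ of a standard probability space. Let $\mathcal F$ be a $\sigma$-algebra with $\theta^{-1}\mathcal F\subset\mathcal F$, whose iterates generate, and for which the one-step matrix is measurable. Then every invariant family of probability measures on the projective line is $\mathcal F$-measurable.

By compactness of the projective line, an invariant family exists. It is a stationary sequence of measures, depending on the configuration, with $\mu_{i+1}=\tilde M(a_i,b_i)\mu_i$.

Apply the theorem with $\mathcal F=\sigma(a_j,b_j:j\ge0)$. Apply it also to the inverse cocycle, with $\mathcal F=\sigma(a_j,b_j:j\le-1)$. Write $q_+=(q_j)_{j\ge0}$ and $q_-=(q_j)_{j\le-2}$. By (10), the two $\sigma$-algebras are generated by $(w_0,q_+)$ and by $(w_0,q_-)$. Therefore

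$$\mu_0=f_+(w_0,q_+)=f_-(w_0,q_-)\quad\text{almost surely.}$$

The sequences $q_\pm$ are independent. Given both, $w_0$ has a positive density on $(0,(1+a_{-1})(1+b_0))$. So for almost every $w$, the equality $f_+(w,q_+)=f_-(w,q_-)$ holds for almost every $q_+$ and almost every $q_-$ with $a_{-1}>w$. This last event has positive probability. Hence $f_+$ does not depend on $q_+$, and we may write $\mu_0=\mu(w_0)$.

Invariance now says that, for Lebesgue-almost all $a,b>0$,

$$\tilde M(a,b)\,\mu(w)=\mu(w'),\qquad w=a(1+b),\quad w'=b(1+a). \tag{18}$$

The map $(a,b)\mapsto(w,w')$ is a diffeomorphism of the open quadrant, and $a-b=w-w'$. By Fubini's theorem and compactness, we can choose $w^{(k)}\to\infty$ such that (18) holds at $w=w^{(k)}$ for almost all $w'$, and $\mu(w^{(k)})$ converges weakly to some $\mu_\infty$. At fixed $w'$ we then have $a\to\infty$, and (17) gives

$$\tilde M(a,b)\to U=\begin{pmatrix}1&0\\-E&1\end{pmatrix}.$$

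Thus $\mu(w')=U\mu_\infty$ for almost all $w'$. Call this common measure $\mu$. By (18) it is invariant under almost every $\tilde M(a,b)$, and hence under their limit $U$.

As $E\neq0$, the only $U$-invariant probability measure is the point mass on the line $p=0$. But (17) sends $(0,1)$ to a vector with first component $1/[a(1+a)(h-E)]\ne0$. This contradiction proves $\gamma(E)>0$. ∎

### 5. Localization of the eigenmodes

We follow the averaging strategy of Kotani and of Simon and Wolff [13]. The parameter we vary is a single gap, which changes every transfer matrix. Two known results are needed.

**(a)** (Ruelle [14], Proposition 1.3 and Theorem 4.1.) Let $M_n\in SL_2(\mathbb R)$ satisfy $\|M_n\|\le e^{o(n)}$ and $n^{-1}\log\|M_n\cdots M_1\|\to\gamma>0$. Then nonzero vectors in one line have growth rate $-\gamma$, and all other nonzero vectors have growth rate $\gamma$. The hypotheses persist, with the same $\gamma$, under perturbations within $SL_2(\mathbb R)$ that decay exponentially in $n$.

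**(b)** (Spectral averaging [15].) Let $H$ be self-adjoint, $W\ge0$ bounded, and $\mathcal Z$ a Lebesgue-null Borel set. Then $\int_0^1\|1_{\mathcal Z}(H+qW)W^{1/2}\phi\|^2dq=0$ for every vector $\phi$.

**The exceptional energies carry no spectral weight.** Call $E\ne0$ *regular* if two conditions hold:

- $|g_i|\le e^{o(|i|)}$ as $|i|\to\infty$.
- For large $n_0$, the norms of $M_n\cdots M_{n_0}$ and $M_{-n}^{-1}\cdots M_{-n_0}^{-1}$ both grow at rate $\gamma(E)$.

Let $\mathcal Z$ be the set of all other real energies. By Fubini's theorem, $\mathcal Z$ is almost surely Lebesgue-null.

Changing $q_0$ alters $h_i$ by an amount exponentially small in $|i|$, because $x_i\sim i/\epsilon$. At a regular energy the same is then true of $g_i$ and $M_i^{\pm1}$ for large $|i|$. By (a), the set $\mathcal Z$ does not depend on $q_0$.

With the other gaps fixed, $L=H+q_0W$. Here $H$ is the Laplacian of the two decoupled half-lines, and

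$$\langle\psi,W\psi\rangle=\sum_{i\le0<j}e^{x_i-x_0}e^{x_1-x_j}|\psi_i-\psi_j|^2 .$$

Neither $H$ nor $W$ depends on $q_0$. The operator $W$ is positive and of trace class. Its form vanishes only on constants, so $W^{1/2}$ has dense range in $\ell^2$. Since $q_0$ has a density, (b) gives $1_{\mathcal Z}(L)=0$ almost surely.

**The spectrum is pure point.** Let $\sigma_{jk}$ be the matrix elements of the spectral measure of $L$, and put $\sigma=\sum_j\sigma_{jj}/(1+j^2)$. The densities $\rho_{jk}=d\sigma_{jk}/d\sigma$ satisfy, $\sigma$-almost everywhere,

$$|\rho_{jk}|^2\le(1+j^2)(1+k^2),\qquad\sum_j\frac{\rho_{jj}}{1+j^2}=1,\qquad\sum_jL_{ij}\rho_{jk}(E)=E\rho_{ik}(E).$$

So $\sigma$-almost every $E$ is regular and admits a nonzero solution with $\psi_j=O(1+|j|)$. For this solution $(P_i,Q_i)=O(1+i^2)$. By (a), this vector must decay exponentially at both ends, and so does $\psi_i=g_i(P_i+Q_i)$. Thus $\sigma$-almost every $E$ is an eigenvalue. There are only countably many eigenvalues, so the spectrum is pure point.

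**No $h_i$ is an eigenvalue.** By stationarity it suffices to treat $i=0$. If $L\psi=h_0\psi$, then $Q_0=-P_0$. Let $L^-$ be the Laplacian of the points $j<0$. The equations at those points become

$$(L^-\psi)_j+e^{x_j}\sum_{k<0}e^{x_k}\psi_k-a_0\psi_j=(1+b_0)(1-e^{x_j})\psi_j .$$

The operator on the left is self-adjoint and depends only on the gaps to the left of $0$. Square-summable solutions for different values of $b_0$ are orthogonal with respect to the weight $1-e^{x_j}>0$. So a nonzero solution exists for at most countably many values of $b_0$.

The variable $b_0$ has no atoms and is independent of those gaps. Hence, almost surely, $\psi_j=0$ for all $j<0$. By reflection the same holds for $j>0$. Then $\psi_0=P_0+Q_0=0$.

**Simplicity and the exact rate.** Every eigenvalue is regular, and at an eigenvalue all the $M_i$ are now known to be defined. An eigenvector is therefore determined by $(P_0,Q_0)$. By (a) this vector lies in a single line, so the eigenvalue is simple. Moreover $|i|^{-1}\log\|(P_i,Q_i)\|\to-\gamma(E)$. Finally,

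$$(h_i-E)\psi_i=P_{i+1}/q_i+q_iQ_{i+1},\qquad(h_{i+1}-E)\psi_{i+1}=P_{i+1}+Q_{i+1}.$$

The quantities $|h_i-E|$, $q_i$ and $1/q_i-q_i$ are all $e^{o(|i|)}$, as are their reciprocals. So $(\psi_i,\psi_{i+1})$ and $(P_{i+1},Q_{i+1})$ have the same exponential rate. This proves (7) and completes Theorem 4. ∎

### 6. The Thouless formula

First let $\mathrm{Im}\,E\ne0$, and put $\Phi=M_n\cdots M_1$. Write $e^{-|x_i-x_j|}=e^{x_i-x_j}+\Delta_{ij}$, where $\Delta$ is strictly lower triangular.

Run (6) from $(P_1,Q_1)=(0,e^{x_1})$, with $\psi_i=g_i(P_i+Q_i)$. This gives

$$(h_i-E)\psi_i-(\Delta\psi)_i=e^{x_i},\qquad Q_{n+1}=e^{x_{n+1}}\Big(1-\sum_{j=1}^ne^{-x_j}\psi_j\Big).$$

The determinant formula for a rank-one perturbation then yields

$$\Phi_{22}=e^{x_{n+1}-x_1}\,\frac{\det(\hat L_n-E)}{\prod_{i=1}^n(h_i-E)}. \tag{19}$$

A general solution of (6) satisfies

$$\big((\hat L_n-E)\psi\big)_i=e^{x_1-x_i}P_1+e^{x_i-x_{n+1}}Q_{n+1}.$$

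Hence $|P_{n+1}|$ and $|Q_1|$ are at most $(1+n/|\mathrm{Im}\,E|)(|P_1|+|Q_{n+1}|)$. This means that $1$, $|\Phi_{12}|$ and $|\Phi_{21}|$ are all $O(n)|\Phi_{22}|$. Since $\det\Phi=1$, we get $\|\Phi\|=O(n^2)|\Phi_{22}|$. Taking logarithms in (19) and using SM 1 proves (8) for nonreal $E$.

We pass to real $E$ as Craig and Simon do [16]. The matrices $(h_i-E)M_i$ are polynomial in $E$, so their exponent $\gamma(E)+\mathbb E\log|h_0-E|$ is subharmonic. So is $1/\epsilon+\int\log|E-E'|\,dC(E')$. Subharmonic functions that agree almost everywhere agree everywhere, which proves (8).

Now subtract (8) at $E=0$, where $\gamma$ vanishes. Since $h_0\ge1$,

$$\gamma(E)=\int\log|1-E/E'|\,dC(E')+O(E).$$

Integrating, we find

$$\frac1{E\,C(E)}\int_0^E\gamma(E')\,dE'=\int_0^\infty \ell(y)\,\frac{d_yC(Ey)}{C(E)}+o(1),\qquad \ell(y)=\int_0^1\log|1-s/y|\,ds .$$

The function $\ell$ is continuous on $(0,\infty)$. It is $O(|\log y|)$ at zero and $O(1/y)$ at infinity. By Theorem 3, $C(Ey)/C(E)\to y^\alpha$, and for small $E$ this ratio is bounded by a constant times $\max(y^{\alpha/2},y^{3/4})$. The right side therefore tends to

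$$\int_0^\infty \ell(y)\,d(y^\alpha)=\frac{\pi\cot\pi\alpha}{1+\alpha}.$$

Since $\int_0^EC(E')\,dE'\sim EC(E)/(1+\alpha)$, Eq. (9) follows. ∎
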